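# The Glauber dynamics for colourings of trees with worst-case boundary conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Glauber dynamics for $k$-colourings of the complete $d$-ary tree on $n$ vertices when the leaves have fixed colours. With few colours the chain may be reducible, and we ask how long it takes to mix within a communicating class. For fixed $3\le k\le d+1$, we show that the worst case over boundary conditions and classes is $\exp(n^{\alpha+o(1)})$, where $\alpha=\log(d-k+3)/\log d$. For $3\le k\le d$, stretched exponential mixing times occur even when the chain is ergodic. Our upper bound uses a locality theorem for recolouring sequences, proved by analysing the words of colours that the vertices display.

## 1 Introduction

The Glauber dynamics samples proper $k$-colourings of a graph by recolouring one random vertex at a time. On trees with no boundary condition it is well understood. Berger, Kenyon, Mossel and Peres [2] proved polynomial mixing on complete trees of bounded degree for every $k\ge3$. Lucier, Molloy and Peres [7] obtained the bound $n^{O(1+\Delta/(k\log\Delta))}$ for every tree of maximum degree $\Delta$, which matches the lower bound for complete trees [3, 7]. Later work relates the mixing time to the reconstruction threshold [11, 12].

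Much less is known when leaves are fixed. Martinelli, Sinclair and Weitz [8] proved rapid mixing on the complete $d$-ary tree under every boundary condition when $k\ge d+3$. For every $k\ge4$, Lucier, Molloy and Peres allowed up to $k-2$ fixed leaves, and asked how far this can be extended. In both settings the obstacle is that the chain may become reducible.

A reducible chain still converges to the uniform distribution on the class in which it starts. Such restricted chains arise naturally in block dynamics, and Sly and Zhang [11] use them on blocks of bounded size. For the Ising model, no boundary condition makes mixing superpolynomial on a complete tree of bounded degree [2], so one might expect the same for colourings once reducibility is set aside. We therefore ask: *how slow can a boundary condition make the dynamics within a class?* For $k\le d+1$ we know of no earlier bound beyond the trivial $\exp(O(n))$.

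Our main result determines the answer up to lower-order terms in the exponent.

**Theorem 1.1.** *Fix $k\ge3$ and $d\ge k-1$. On the complete $d$-ary tree with $n$ vertices, the largest mixing time, over all colourings of the leaves and all communicating classes, is*
$$\exp\left(n^{\alpha+o(1)}\right),\qquad\text{where }\ \alpha=\frac{\log(d-k+3)}{\log d}.$$

Thus each additional colour lowers the exponent, from $\alpha=1$ at $k=3$ to $\log2/\log d$ at $k=d+1$. Write $\lambda=d-k+3$. The complete tree of height $h$ has $\lambda^h=\Theta(n^\alpha)$, so Theorem 1.1 follows from the next two results.

**Theorem 1.2.** *Let $k\ge3$ and $d\ge k-2$. There is a constant $C=C(d)$ such that the following holds. On any rooted tree of height $h\ge1$ with at most $d$ children per vertex, with any set of vertices fixed, the Glauber dynamics on every class mixes in time at most $\exp(Ch^C\lambda^h)$.*

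For $k=d+2\ge4$ this gives a quasi-polynomial bound on the complete tree.

**Theorem 1.3.** *Let $k\ge3$, and consider the complete $d$-ary tree of height $h\ge2$.*

*(i) If $d\ge k-1$, some colouring of the leaves has a class with mixing time at least $2^{\lambda^{h-2}}$.*

*(ii) If $d\ge k$, some colouring of the leaves makes the dynamics ergodic with mixing time at least $2^{(\lambda-1)^{h-2}}$.*

Here is where $\lambda$ comes from. Suppose that a vertex $u$ must leave its colour while its parent stays put. It has $k-2$ colours to choose from. If all of them appear on its children, then each appears on at most $\lambda$ children, so a single move disturbs only a $\lambda$-ary subtree. This is the recursion for minimal rearrangements studied by Semerjian [10].

A path between two colourings is much harder to control. It may recolour $u$ many times, disturbing different children each time, and each disturbed subtree must eventually be restored. We also have no usable description of the classes; see [4] for the case of caterpillars. Instead we start from an arbitrary path and prune it. Roughly, we show that if more than $\lambda$ children of $u$ make complicated movements, then $u$ has enough freedom to make most of those movements unnecessary.

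We encode the interaction across an edge by the grid that Winkler [14] and Balister, Bollobás and Stacey [1] used for colliding random walks. We measure how complicated a movement is with Pratt-Hartmann's primitive generators [9]. The final canonical paths argument combines the depth-first order of [2] with the encoding method of Jerrum and Sinclair [5].

Section 2 contains preliminaries and Section 3 develops the tools on words. We prove Theorem 1.2 in Section 4 and Theorem 1.3 in Section 5. Two routine proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Glauber dynamics

Let $T$ be a rooted tree with $n$ vertices, height $h$ and at most $d$ children per vertex. Write $T_u$ for the subtree consisting of $u$ and its descendants. All colourings are proper and use the colours $0,\dots,k-1$. Some vertices are *fixed*. We assume $3\le k\le d+2$, so $1\le\lambda\le d$. Implied constants may depend on $d$.

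We use the continuous-time Metropolis dynamics, which jumps at rate $1/k$ between any two colourings that differ at exactly one non-fixed vertex. A *class* $\mathcal C$ is a connected component of its transition graph. On each class the dynamics is reversible with respect to the uniform distribution.

### 2.2 Mixing Time

Let $\mathcal M$ be the time needed to come within total variation distance $1/4$ of uniform on $\mathcal C$ from the worst starting state. Let $\tau$ be the inverse of the spectral gap. We use two standard facts (see e.g. [6]). First,
$$\tau\ln2\le\mathcal M\le\tau\ln(4|\mathcal C|).\tag{1}$$
Second, suppose that every ordered pair in $\mathcal C$ is joined by a path of at most $\ell$ steps, and that these paths use each transition at most $N$ times in total. Then
$$\tau\le k\ell N/|\mathcal C|.\tag{2}$$

### 2.3 Trajectories

A *trajectory* on a subtree is a finite sequence of colourings of that subtree in which consecutive colourings differ at exactly one non-fixed vertex. Vertices outside the subtree are ignored. A trajectory is *closed* if its first and last colourings agree.

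The *word* of a vertex is the sequence of colours it takes, with consecutive repetitions removed. The word of a trajectory on $T_u$ is the word of $u$.

## 3 Words and Collisions

### 3.1 Generators

A *word* is a sequence $A=a_0\dots a_m$ of colours in which neighbouring letters differ. Its length is $|A|=m$. We use the following notation.

- $A[i,j]$ is the factor $a_i\dots a_j$, and $\tilde A$ is the reversal of $A$.
- $A^-$ is $A$ without its last letter, and $Az$ is $A$ followed by a colour $z\ne a_m$.
- If $B$ begins with $a_m$, then $A\cdot B$ is the concatenation in which this letter is shared.

A *palindrome* will always have at least three letters; it necessarily has a central letter. A *zigzag* is a word $aXb\tilde XaXb$, where $a,b$ are letters and $X$ may be empty. It consists of two palindromes, each ending at the centre of the other.

A *walk* on $A$ is a sequence of positions with steps $\pm1$. It *spells* the word of letters that it visits. It is *covering* if it visits every position, and it is a *traversal* if it starts at $0$ and finishes at $m$. A word is *primitive* if no covering walk on a shorter word spells it.

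**Theorem 3.1** (Pratt-Hartmann [9, Theorem 1 and Lemma 6]). *Every word $A$ is spelled by a covering walk on a primitive word $A^*$, which is unique up to reversal. A word is primitive if and only if it contains no zigzag and neither begins nor ends with a palindrome.*

The walks in [9] may pause, but this makes no difference when neighbouring letters differ.

We call $A^*$ the *generator* of $A$. Write $A\preceq B$ if $A^*$ or its reversal is a factor of $B^*$. This is a preorder, with equivalence $\equiv$ and strict part $\prec$. Equivalent words have the same generator up to reversal. Define $\operatorname{rk}(A)$, the *rank* of $A$, to be the largest $r$ for which there are words $A_0\prec\dots\prec A_r\equiv A$. Note that $\operatorname{rk}(A)\le|A^*|$.

**Claim 3.2.** *Let $P=p_0\dots p_m$ be primitive.*

*(a) Up to reversal, the generator of a factor of $P$ is a factor of it, and the generator of a suffix of $P$ is a suffix of $P$.*

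*(b) If a walk on $B$ spells $A$ then $A\preceq B$, and $A\equiv B$ if the walk is covering. Conversely, if $A\preceq B$ then a walk on $B^*$ spells $A$, and $A$ is equivalent to a factor of $B$.*

*(c) If $m\ge1$ and $z\notin\{p_{m-1},p_m\}$, then $Pz$ is primitive.*

*(d) For every word $A$, $\operatorname{rk}(Az)\le\operatorname{rk}(A)+1$.*

The proof is in the appendix. We will use part (b) without comment.

### 3.2 Collisions

The *grid* $A\times Y$ has a column for each position of $A$ and a row for each position of $Y$. The cell $(i,j)$ is *blocked* if $a_i=y_j$, and *free* otherwise. A *free path* moves through free cells by horizontal and vertical unit steps. A *chain* moves through blocked cells by diagonal steps.

No two blocked cells share a side, so the usual planar duality takes the following form. Divide the boundary of the grid into four arcs in cyclic order, with neighbouring arcs sharing a cell. Then either a free path joins the first and third arcs, or a chain joins the second and fourth, but not both.

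A chain spells the same word in both coordinates. Hence *the factor of $A$ covered by its columns is equivalent to the factor of $Y$ covered by its rows.*

**Lemma 3.3.** *A free path joins the first and last columns of $A\times Y$ if and only if $Y\not\preceq A$.*

*Proof.* If there is no such path, then a chain covers every row, so $Y\preceq A$.

Conversely, suppose that $Y\preceq A$. Let $\phi$ and $\psi$ be walks on $A^*$ spelling $A$ and $Y$, with $\phi$ covering. Along a free path, $\phi(i)-\psi(j)$ changes by $\pm1$ at each step and is never zero. But it is at most zero in a column where $\phi$ is smallest, and at least zero in a column where $\phi$ is largest. So no free path meets every column. $\square$

We also use this lemma with rows and columns exchanged.

Say that $Y$ *yields to* $A$ if a free path in $A\times Y$ joins $(0,0)$ to the last column. Informally, a vertex that can move back and forth along $Y$ lets its neighbour reach the end of $A$. By duality,

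> (†) $Y$ fails to yield to $A$ if and only if a chain joins the first row to the last row or to the first column.

Say that $Y$ *matches* $A$ if a free path joins $(0,0)$ to the opposite corner. This relation is symmetric and implies yielding. In any trajectory, the words of adjacent vertices match.

**Claim 3.4.** *Suppose that $Y$ yields to $A$.*

*(a) $Y$ yields to every prefix of $A$, and to $Az$ for all but at most one $z$.*

*(b) Every prefix $Y'$ of $Y$ with $Y'\not\preceq A$ yields to $A$.*

*(c) If $A\not\preceq Y$, then $A$ yields to $Y$.*

*(d) If no shorter prefix of $Y$ yields to $A$, then $A$ yields to $Y$ and $\operatorname{rk}(Y)\le\operatorname{rk}(A)$. If also $|Y|\ge1$, then $Y^-\prec A$.*

*(e) If $A'$ is spelled by a walk on $A$ starting at $0$, and $Y'$ by a traversal of $Y$, then $Y'$ yields to $A'$. If $Y$ matches $A$ and both walks are traversals, then $Y'$ matches $A'$.*

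This proof is also in the appendix.

### 3.3 Gluing Trajectories

**Lemma 3.5.** *Let $vw$ be an edge, and let $\delta$ and $\gamma$ be trajectories on disjoint subtrees containing $v$ and $w$ respectively. Suppose that the word of $w$ yields to the word of $v$. Then there is a trajectory on the union that starts at the first colourings of $\delta$ and $\gamma$, moves back and forth along each, and finishes at the last colouring of $\delta$. If the words match, it can also be made to finish at the last colouring of $\gamma$.*

*Proof.* Realize each step of the free path by running $\delta$ or $\gamma$, forwards or backwards, until $v$ or $w$ changes colour. The only edge between the subtrees is $vw$, so all colourings are proper. Finally run $\delta$ to its end, and in the matching case do the same with $\gamma$. $\square$

Attaching the children of a vertex one at a time, and using Claim 3.4(e), gives the following version of the mountain-climbing lemma [13].

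**Corollary 3.6.** *Let $u$ be a non-fixed vertex and $A$ a word. For each child $w$ of $u$, let $\gamma_w$ be a trajectory on $T_w$ whose word yields to $A$. Then there is a trajectory on $T_u$ whose word is spelled by a traversal of $A$, and which starts at the beginning of each $\gamma_w$ and moves back and forth along it. If all the words match $A$, it can be made to finish at the end of each $\gamma_w$.*

We call this operation *gluing along $A$*.

## 4 An Upper Bound for Every Class

For $K\subseteq T_u$, put $\|K\|_u=\sum_{v\in K}\lambda^{-\operatorname{dist}(u,v)}$. We omit the subscript when $u$ is the root of $T$, and note that $|K|\le\lambda^h\|K\|$.

The *cost* of a trajectory on $T_u$ is $\|K\|_u$, where $K$ consists of the recoloured vertices and their ancestors in $T_u$. Gluing trajectories of costs $c_w$ gives cost at most
$$1+\frac1\lambda\sum_w c_w.\tag{3}$$

Let $f(j)$ be the least number with the following property. Whenever $T_u$ has height at most $j$ and the word of a trajectory on $T_u$ yields to a word $B$, the same is true of some trajectory with the same first colouring and cost at most $f(j)$.

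Define $f_r(j)$ in the same way, with $B$ restricted to have rank at most $r$. Define $g(j)$ in the same way as $f(j)$, with both trajectories closed and with "matches" in place of "yields to". These functions are non-decreasing in $j$ and at most $1$ at $j=0$.

Most of our work goes into the following lemma.

**Lemma 4.1.** *There is a constant $C=C(d)$ such that $f(j),g(j)\le C(j+1)^C$.*

We prove it in Sections 4.1–4.3. We first deduce Theorem 1.2, beginning with the fact that nearby colourings in a class are joined by a local path.

**Proposition 4.2.** *Suppose that $\sigma,\eta\in\mathcal C$ agree outside a set $D$ that is closed under taking ancestors. Then they are joined by a trajectory that only recolours vertices in a set $K\supseteq D$ with $\|K\|\le(1+dg(h))\|D\|$.*

*Proof.* Assume $D\neq\emptyset$ and take any trajectory from $\sigma$ to $\eta$. Let $w\notin D$ be a child of some $v\in D$. The restriction to $T_w$ is closed, and its word matches that of $v$. Replace it by a closed trajectory of cost at most $g(h)$ with the same property, and reattach it by Lemma 3.5. This preserves the endpoints and recolours no new vertex outside $T_w$. Repeat for each such $w$. $\square$

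List the vertices as $x_1,\dots,x_n$ in depth-first preorder, and let $S_i=\{x_1,\dots,x_i\}$.

**Claim 4.3.** *For $\sigma,\eta\in\mathcal C$ and $1\le i\le n$, there are $\xi_i\in\mathcal C$ and a set $D_i\ni x_i$, closed under taking ancestors, such that*

- *$\xi_i=\eta$ on $S_i$, and $\xi_i=\sigma$ outside $S_i\cup D_i$;*
- *$\|D_i\|\le(h+1)(1+df(h))$.*

*Proof.* The complement of $S_i$ consists of at most $d(h+1)$ subtrees $T_w$ hanging from the path between the root and $x_i$. Take a trajectory from $\sigma$ to $\eta$. For each of these subtrees in turn, replace the restriction to $T_w$ by a trajectory of cost at most $f(h)$ whose word yields to that of the parent of $w$. Reattach it by Lemma 3.5.

Let $\xi_i$ be the final colouring. Let $D_i$ consist of the path, the vertices recoloured in these subtrees, and their ancestors. $\square$

*Proof of Theorem 1.2.* Put $\xi_0=\sigma$ and $D_0=\emptyset$, and note that $\xi_n=\eta$. The colourings $\xi_{i-1}$ and $\xi_i$ agree outside $D_{i-1}\cup D_i$. By Proposition 4.2 and Lemma 4.1, they are joined by a segment that only recolours a set $K_i\supseteq D_{i-1}\cup D_i$ of size at most
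$$s=O(h^{O(1)}\lambda^h).$$
We may assume that the segment repeats no colouring, so it has at most $k^s$ steps. Our canonical path from $\sigma$ to $\eta$ is the concatenation of these $n$ segments.

Let $\xi_i'\in\mathcal C$ and $D_i'$ be given by Claim 4.3 for the reversed pair $(\eta,\sigma)$, and let $\omega$ lie on the $i$th segment. Outside $K_i\cup D'_i$, the pair $(\omega,\xi_i')$ equals $(\eta,\sigma)$ on $S_i$ and equals $(\sigma,\eta)$ elsewhere.

So, given $\omega$, we can recover $(\sigma,\eta)$ from $i$, $\xi_i'$, the set $K_i\cup D_i'$, and the colours of $\sigma$ and $\eta$ on this set. The set has size at most $2s$. Each transition is therefore used at most $n|\mathcal C|(1+nk^2)^{2s}$ times, and (2) gives
$$\tau\le n^2k^{s+1}(1+nk^2)^{2s}.$$
Since $\log n=O(h)$, the theorem follows from (1). $\square$

### 4.1 Words of Bounded Rank

**Lemma 4.4.** *For each fixed $r$, $f_r(j)=O((j+1)^r)$.*

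*Proof.* A word of rank zero is a single letter, so $f_0=0$. It suffices to prove, for $r,j\ge1$, that
$$f_r(j)\le1+f_r(j-1)+d\,f_{r-1}(j-1).$$

Take a trajectory on $T_u$ whose word yields to $B$, where $\operatorname{rk}(B)\le r$. Truncate it so that its word $A=a_0\dots a_m$ is the shortest prefix that yields to $B$. If $m=0$, no vertex needs to move. Otherwise $u$ is not fixed, and Claim 3.4(d) shows that $B$ yields to $A$, that $\operatorname{rk}(A)\le r$, and that $\operatorname{rk}(A^-)\le r-1$.

For each child $w$, choose a trajectory $\gamma_w$ of cost at most $f_{r-1}(j-1)$ whose word yields to $A^-$. Here and below, replacement trajectories keep the original first colouring. Give $u$ an auxiliary neighbour with trajectory $B$, treated as one more child, and glue everything along $A^-$. Consider the final colours of the genuine children.

**Case 1: two colours other than $a_{m-1}$ are absent from the children.** Then $u$ can move freely among three colours. Continue by moving the auxiliary vertex to the end of $B$. Before each of its steps, put $u$ on a colour not involved in that step. The resulting word of $u$ yields to $B$, and the cost is at most $1+df_{r-1}(j-1)$.

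**Case 2: the children display at least $k-2$ colours.** Then at most $d-(k-3)=\lambda$ of them have colour $a_m$. For every other child $w$, the glued trajectory traces a free path that extends by one more column, so the word of $\gamma_w$ yields to $A$. For the at most $\lambda$ remaining children, choose new trajectories of cost at most $f_r(j-1)$ whose words yield to $A$.

Now glue along $A$. The resulting word yields to $B$ by Claim 3.4(e), and (3) gives the required bound. $\square$

The next observation follows by making the children of $w$ yield to $Y$ and gluing along $Y$.

**Corollary 4.5.** *Let a trajectory on a subtree $T_w$ of height at most $j$ have word $Y$. Then there is a trajectory with the same first colouring whose word is spelled by a traversal of $Y$, and whose cost is at most $1+df_{\operatorname{rk}(Y)}(j)\le1+df(j)$.*

### 4.2 Arbitrary Words

Put $L=4d+5$ and $R=2L+3$. Call a word *long* if its rank is at least $R$, and *short* otherwise. The next lemma says that long neighbours cannot confine a vertex once it is able to move far enough.

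**Lemma 4.6.** *Let $\mathcal Y$ be a family of at most $d+1$ words, of which at most $k-4$ are short. Fix a colour $a$, and call a word admissible if it begins with $a$ and every member of $\mathcal Y$ yields to it. If some admissible word has rank at least $R-1$, then admissible words have arbitrarily long generators.*

*Proof.* Suppose not. Let $W$ be an admissible word whose generator $P=p_0\dots p_m$ is as long as possible. Then $m\ge2L+2$. We will find $L$ ways to obtain a longer generator, and show that each long member of $\mathcal Y$ obstructs at most four of them.

**Candidate extensions.** Fix a covering walk on $P$ that spells $W$. For $m-L\le\ell<m$, take a walk on $W$, starting at $0$, whose image on $P$ visits $0$, then visits $m$, and then stops at its next visit to $\ell$. It spells a word $W_\ell\equiv P$, which is admissible by Claim 3.4(e).

By Claim 3.4(a), there are at least three colours $z\ne p_\ell$ such that every short member yields to $W_\ell z$. Call $(\ell,z)$ a *candidate* if in addition $z\notin\{p_{\ell-1},p_{\ell+1}\}$. Let $c$ be the number of $\ell$ in our range with $p_{\ell-1}=p_{\ell+1}$. Then there are at least $L+c$ candidates.

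The word $W_\ell z$ is spelled by a covering walk on
$$S_{\ell,z}=p_0\dots p_{m-1}\,p_m\,p_{m-1}\dots p_\ell\,z$$
that finishes at the last position. Since $P$ does not end with a palindrome, we have:

> (∗) A palindrome in $S_{\ell,z}$ that avoids the last position and is not centred at position $m$ avoids position $m$.

Indeed, otherwise we could shrink it about its centre until it had an end at position $m$.

**At least $L$ candidates give primitive words.** Suppose that $S_{\ell,z}$ ends with a palindrome, and remove the two outer letters of this palindrome. What remains is not a single letter, since $z\ne p_{\ell+1}$. It is not centred at $m$, since $z\ne p_{\ell-1}$. By (∗), it is the mirror image of a palindrome $P[\ell,\ell']$ with $\ell'<m$, and $p_{\ell'+1}=z\ne p_{\ell-1}$.

Thus $P[\ell,\ell']$ is the longest palindrome of $P$ with its centre, and this centre determines $(\ell,z)$. The centre is one of the $c$ positions counted above. So at most $c$ candidates give words ending with a palindrome. Call the other candidates *good*.

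For a good candidate, no palindrome contains the last position. By (∗), neither palindrome of a zigzag can be centred at $m$. Both would therefore avoid $m$, giving a zigzag in $P$. A palindromic prefix cannot be centred at $m$, since $\ell\ge2$, so it would be a prefix of $P$. Hence $S_{\ell,z}$ is primitive.

**Each long member obstructs at most four good candidates.** Let $(\ell,z)$ be good. By the maximality of $m$, some $Y\in\mathcal Y$ fails to yield to $W_\ell z$, and $Y$ must be long. The chain given by (†) meets the last column, since $Y$ yields to $W_\ell$. There are two cases.

**Case 1: the chain covers every row.** Then $Y$ is equivalent to a suffix of $W_\ell z$, and hence to a suffix of $S_{\ell,z}$. By Claim 3.2(a), $Y^*$ or its reversal is a suffix of $S_{\ell,z}$. It has length at least $R$.

We claim that the words of distinct good candidates $(\ell,z)$ and $(\ell',z')$ have no common suffix of length $2L+1$. This is clear if $\ell=\ell'$. If $\ell'<\ell$, that suffix of $S_{\ell',z'}$ contains the palindrome $p_{\ell'}\dots p_m\dots p_{\ell'}$, which ends at the penultimate position. In $S_{\ell,z}$ this palindrome would be centred before position $m$ and would contain it, contradicting (∗). So Case 1 occurs for at most two candidates for each $Y$.

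**Case 2: the chain covers every column.** Then $S_{\ell,z}$ is equivalent to a prefix of $Y$. Since $P\prec S_{\ell,z}\equiv W_\ell z$, Claim 3.2(d) shows that this prefix has rank exactly $\operatorname{rk}(P)+1$. Prefixes of $Y$ of equal rank are equivalent, so $Y$ determines $S_{\ell,z}$ up to reversal. Again there are at most two candidates.

There are therefore at most $4(d+1)<L$ good candidates, a contradiction. $\square$

*Proof of Lemma 4.1 for $f$.* By Lemma 4.4, it suffices to show that
$$f(j)\le1+f(j-1)+d\,(1+df_R(j)).\tag{4}$$
Take a trajectory on $T_u$ whose word yields to $B$. As before, truncate it so that its word $A$ is the shortest prefix that yields to $B$, and assume $|A|\ge1$. For each child $w$, let $Y_w$ be the shortest prefix of its word that yields to $A$.

Suppose first that at most $\lambda$ of the $Y_w$ are long. For these children use trajectories of cost at most $f(j-1)$, and for the others apply Corollary 4.5 to $Y_w$. Gluing along $A$ gives (4).

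Otherwise, at most $d-\lambda-1=k-4$ of the $Y_w$ are short, and at least one is long. By Claim 3.4(d), $\operatorname{rk}(B)\ge\operatorname{rk}(A)\ge R$, and $B$ yields to $A$. Using Claim 3.2(d), let $Y'_w$ be a prefix of rank exactly $R$ of each long $Y_w$, and let $A'$ be a prefix of $A$ of rank $R-1$. For short $Y_w$, put $Y'_w=Y_w$.

By Claim 3.4(a) and (b), $B$ and all the $Y'_w$ yield to $A'$. Lemma 4.6 now gives a word $Z\not\preceq B$, beginning with $a_0$, to which they all yield. By Claim 3.4(c), $Z$ yields to $B$. Apply Corollary 4.5 to every $Y'_w$ and glue along $Z$. The resulting word yields to $B$, and the cost is at most $1+d(1+df_R(j))$. $\square$

### 4.3 Closed Trajectories

A pruned trajectory need not return to its starting point. We first give a condition under which this is easily repaired.

**Claim 4.7.** *Let a closed trajectory on a subtree of height at most $j$ have a word $Y$ that matches $A$. If $A\not\preceq Y\cdot Y$, then there is a closed trajectory with the same first colouring and cost at most $2+2df(j)$ whose word matches $A$.*

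*Proof.* We may assume that $|A|,|Y|\ge1$. Apply Corollary 4.5 to the trajectory and to its time reversal. This gives trajectories $\delta_1,\delta_2$ from the first colouring $\sigma$, with words $Y_1,Y_2$. Both $Y_1$ and $\tilde Y_2$ are spelled by traversals of $Y$, so both match $A$.

Put $X=\tilde Y_2\cdot Y_1$, $q=|Y_2|$ and $m=|A|$. Then $X\equiv Y\cdot Y$. The grid $A\times X$ has a free path $\Gamma_1$ from $(0,q)$ to $(m,|X|)$, and a free path $\Gamma_2$ from $(0,0)$ to $(m,q)$.

Suppose that no free path joins $(0,q)$ to $(m,q)$. Then a chain joins the boundary arc above these cells to the arc below them. It cannot cross $\Gamma_1$, so its upper end is in the last column. It cannot cross $\Gamma_2$, so its lower end is in the first column. This gives $A\preceq X$, a contradiction.

So such a free path exists. Realize its row steps by moving back and forth along $\delta_1$ and $\delta_2$, starting and finishing at $\sigma$. $\square$

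Let $Y$ be a word whose first and last letters agree. Write $Y^\infty$ for its periodic extension to all positions in $\mathbb Z$, with $Y^\infty=Y$ if $|Y|=0$. We write $A\preceq Y^\infty$ if $A\preceq X$ for some finite factor $X$ of $Y^\infty$.

Say that $Y^\infty$ yields to $A$ if a free path in $A\times Y^\infty$ joins $(0,0)$ to the last column. Then $Y^\infty$ also yields to $Az$ for all but at most one $z$, and to any word spelled by a walk on $A$ starting at $0$. To see this, apply Claim 3.4 to the word spelled by the rows of the free path.

**Claim 4.8.** *Let $W$ be spelled by a covering walk on a primitive word $P=p_0\dots p_m$ that finishes at $m\ge1$. Let $Y$ have equal first and last letters and length $q\ge2$, and suppose that $W\preceq Y^\infty$. Let $\Omega$ be the set of cells of $W\times Y^\infty$ reachable from $(0,0)$ by free paths. If $\Omega$ meets the last column and row $q$, then $Y^\infty$ yields to $Wz$ for every $z\notin\{p_{m-1},p_m\}$.*

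*Proof.* Suppose that this fails for $z$. Then $\Omega$ is also the set of cells reachable in $Wz\times Y^\infty$. Put $Q=Pz$, which is primitive and equivalent to $Wz$.

Factors $X\succeq W$ occur periodically in $Y^\infty$, so $\Omega$ is finite by Lemma 3.3. Let its rows be $s+1,\dots,t-1$, where $s<0$ and $t>q$. Lemma 3.3 gives three further facts.

1. $P\not\preceq Y^\infty[s+1,t-1]$, because a path in $\Omega$ crosses these rows.
2. $P\preceq Y^\infty[s+1,t]$ and $P\preceq Y^\infty[s,t-1]$. Otherwise a free path would cross the rows of one of these factors within the columns of $W$. It would meet a left-to-right path in $\Omega$, so $\Omega$ would reach row $t$ or row $s$.
3. $Y^\infty[s,t]\preceq Q$. Otherwise a free path would join the first and last columns of $Wz\times Y^\infty[s,t]$. Take a path in $\Omega$ from row $s+1$ to row $t-1$, and extend it by a blocked cell at each end. The two paths meet in a free cell, so $\Omega$ would reach the last column of $Wz$.

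By the third fact, a walk $\psi$ on $Q$, indexed by $[s,t]$, spells $Y^\infty[s,t]$. The factor $Q[1,m+1]$ is not $P$, since neighbouring letters differ. It is not $\tilde P$, since $Q$ is not a palindrome. By Claim 3.2(a), a factor $X$ of $Y^\infty[s,t]$ therefore satisfies $X\succeq P$ exactly when $\psi$ visits both $0$ and $m$ on it.

The first two facts now show that $\psi$ takes one of these two values at both $s$ and $t$ and nowhere in between, and takes the other value in between. So $\psi$ covers a primitive word $V\in\{P,Q\}$ and visits one end of $V$ only at times $s$ and $t$. Reversing $V$ if necessary, we may assume that
$$\psi(s)=\psi(t)=0,\qquad\psi(i)>0\ \text{ for }s<i<t.$$

The difference $\psi(i+q)-\psi(i)$ is positive at $i=s$ and negative at $i=t-q$. It changes by $0$ or $\pm2$ at each step. It is never $\pm1$, because the two positions of $V$ carry the same letter. Hence it vanishes at some $i_0$ with $s<i_0<t-q$.

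Consider two walks on $V$ that go straight from position $|V|$ to position $\psi(i_0)$. The first continues with $\psi(i_0-1),\dots,\psi(s)$, and the second with $\psi(i_0+q-1),\dots,\psi(s+q)$. They spell the same word. The first covers $V$, whereas the second avoids position $0$. This word then has generator $V$ and also a shorter generator, contradicting Theorem 3.1. $\square$

*Proof of Lemma 4.1 for $g$.* It suffices to show that
$$g(j)\le1+g(j-1)+d\,(2+2df(j)).\tag{5}$$
Take a closed trajectory on $T_u$ whose word $A$ matches $B$. If $|A|=0$ or $|B|=0$, no vertex needs to move, so assume otherwise. Let $Y_w$ be the word of each child $w$.

In this proof, call $Z$ *admissible* if it begins with $a_0$, and $B$ and every $Y_w^\infty$ yield to it. The word $A$ is admissible. If $Z$ and $Z'$ are admissible then so is $Z\cdot\tilde Z\cdot Z'$, by retracing free paths. Call a child $w$ *tight* if $Z\preceq Y_w^\infty$ for every admissible $Z$. A tight child has $|Y_w|\ge2$.

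**At most $\lambda$ children are tight.** Suppose otherwise, so that at most $k-4$ children are not tight. Consider an admissible word $W$ that has $A$ as a prefix and is spelled by a covering walk on its generator $P=p_0\dots p_m$ finishing at $m$. One such word is obtained by traversing $A$ and then walking back along it to a suitable position.

There are at least two colours $z\notin\{p_{m-1},p_m\}$ for which $Y_w^\infty$ yields to $Wz$ for every non-tight $w$. The same holds for tight $w$ by Claim 4.8, which applies because $Y_w$ matches the prefix $A$. The word $B$ yields to $Wz$ for all but at most one $z$. Whenever it does, $Wz$ is another word of the kind under consideration, with generator $Pz$. So we can extend indefinitely.

Suppose that $B$ fails to yield to $Wz$. The chain from (†) meets the last column. It cannot reach the first column: $B$ matches $A$, so a free path crosses all the rows. Hence the chain covers every row, and $B$ is equivalent to a suffix of $Wz$. By Claim 3.2(a), $B^*$ or its reversal is a suffix of $Pz$. In particular, $p_m$ is the second or the penultimate letter of $B^*$.

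In three consecutive extension steps the current last letters are distinct, so at least one of these steps offers two choices. Thus $W$ has at least $2^N$ admissible extensions by $3N$ letters. Their generators are distinct and have the same length, so they represent at least $2^{N-1}$ equivalence classes.

If $w$ is tight, each of these classes contains a factor of $Y_w^\infty$ starting at one of the positions $1,\dots,|Y_w|$. Factors with the same starting position are comparable under $\preceq$, so there are at most $|Y_w|$ such classes. For large $N$ this is a contradiction.

**Constructing the trajectory.** By concatenating as above, choose one admissible $Z$ with $Z\not\preceq Y_w^\infty$ for every non-tight child $w$. Put $A'=Z\cdot\tilde Z\cdot A$. This word matches $B$.

For each child $w$, take the free path by which $Y_w^\infty$ yields to $Z$, retrace it, and then follow the path by which $Y_w$ matches $A$. The rows form a walk on $Y_w^\infty$ from $0$ to $|Y_w|$. This walk spells a word $Y'_w$ that matches $A'$. Moreover, $Y'_w$ is the word of a closed trajectory on $T_w$, obtained by moving back and forth along repetitions of the original one.

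If $w$ is not tight, then $A'\not\preceq Y_w'\cdot Y_w'$, because the latter word is spelled by a walk on $Y_w^\infty$. We can therefore apply Claim 4.7. For each of the at most $\lambda$ tight children, use a closed trajectory of cost at most $g(j-1)$ whose word matches $A'$.

Gluing along $A'$ gives a closed trajectory whose word matches $B$, and (3) gives (5). $\square$

This completes the proofs of Lemma 4.1 and Theorem 1.2.

## 5 A Lower Bound for Complete Trees

*Proof of Theorem 1.3.* Since $d\ge k-1$, we can *force* any vertex to a prescribed colour, so that its subtree has exactly one colouring. To do so, inductively force its children to display all the other $k-1$ colours.

Put $\mu=\lambda$ for part (i) and $\mu=\lambda-1$ for part (ii), so that $\mu\ge2$. Choose a complete $\mu$-ary subtree $T'$ with the same root and height. At each internal vertex of $T'$, force $k-3$ of the children outside $T'$ to the colours $3,\dots,k-1$. Then $T'$ uses only the colours $0,1,2$, which we read modulo $3$.

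Call one child of the root in $T'$, together with its descendants in $T'$, *upper*. Call the other non-root vertices of $T'$ *lower*. Let $\ell(v)$ be the depth of $v$ if $v$ is upper, and minus its depth otherwise. Say that $v$ is *high* if its colour is $\ell(v)+1$, and *low* if its colour is $\ell(v)-1$. Fix the upper leaves to be low and the lower leaves to be high.

Let $\mathcal C$ be the set of colourings in which every vertex of $T'$ is high or low. On an edge $vw$ with $\ell(w)=\ell(v)+1$, the only forbidden combination is $v$ low and $w$ high. So $\mathcal C$ corresponds to the down-sets of a partial order on the internal vertices of $T'$. In particular, it is connected.

In part (ii), each internal vertex $v$ of $T'$ has one remaining child, which we force to the colour $\ell(v)$. Then $\mathcal C$ contains every colouring, and the dynamics is ergodic.

In part (i), each internal vertex $v$ has neighbours $x,w\in T'$ with $\ell(x)=\ell(v)-1$ and $\ell(w)=\ell(v)+1$. If $v$ is high then $x$ is high and has colour $\ell(v)$. If $v$ is low then $w$ is low and has colour $\ell(v)$. So $v$ can never move to the colour $\ell(v)$, and $\mathcal C$ is a class.

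Split $\mathcal C$ according to the colour of the root. The root can change only when all lower vertices are high and all upper vertices are low. Hence exactly one edge of the transition graph joins the two parts.

The part in which the root is high has at least $2^{\mu^{h-2}}$ elements. Indeed, we can colour the upper vertices of depth $h-1$ high or low at will, and make all other internal vertices high. A symmetric construction gives the same bound for the other part.

Using the indicator of one part as a test function gives $\tau\ge\frac k2\,2^{\mu^{h-2}}$. The result follows from (1). $\square$

**Remark 5.1.** Take $d=k$ in part (ii), and replace each forced subtree by a single fixed leaf. For fixed $k\ge3$, this gives trees of maximum degree $k+1$ on which the dynamics is ergodic and has mixing time $2^{\Omega(n)}$. So Theorem 1.2 cannot be replaced by a subexponential bound in $n$ that holds for all trees.

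## 6 Open Problems

Our bounds on the logarithm of the mixing time differ by a polynomial factor in $h$. This matters most at $k=d+2$, where we obtain only a quasi-polynomial upper bound. Does every class mix in polynomial time in that case?

For $d\ge k$, the worst exponent among ergodic boundary conditions lies between $\log(\lambda-1)/\log d$ and $\log\lambda/\log d$. We have not determined its value.

Finally, our slow boundary conditions are highly structured. Suppose instead that we draw a uniformly random colouring and fix its leaves. Does the dynamics on its class mix in polynomial time with high probability?

## A Missing Proofs

*Proof of Claim 3.2.* (a) A factor of $P$ contains no zigzag. If it begins or ends with a palindrome, delete the outer half of that palindrome, keeping the centre. A covering walk on the result spells the original factor. Repeating this produces the generator. For a suffix of $P$, deletions occur only at the front.

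(b) Covering walks compose, so they preserve generators. A general walk covers a factor of $B$, and this factor is spelled by a covering walk on a factor of $B^*$. Part (a) then gives $A\preceq B$.

Conversely, if $A^*$ or its reversal is a factor of $B^*$, then a walk on $B^*$ spells $A$. The covering walk that spells $B$ has a stretch that crosses this factor without leaving it. That stretch spells a factor of $B$ equivalent to $A$.

(c) If $Pz$ is not primitive, the offending pattern contains the last letter, so $Pz$ ends with a palindrome. Removing its outer letters cannot leave a palindromic suffix of $P$, so it leaves a single letter. Hence $z=p_{m-1}$.

(d) We use induction on $|A|$. Let $X\prec Az$; we must show that $\operatorname{rk}(X)\le\operatorname{rk}(A)$. By (b), we may assume that $X$ is a factor of $Az$. The only nontrivial case is $X=Sz$, with $S$ a proper suffix of $A$. If $S\prec A$, induction gives $\operatorname{rk}(X)\le\operatorname{rk}(S)+1\le\operatorname{rk}(A)$.

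Suppose instead that $S\equiv A$. A covering walk on $A^*$ that spells $A$ is then already covering on $S$. Let $t$ be the last time at which it visits an end of $A^*$, and orient $A^*$ so that this is its final position. The part of $S$ up to time $t$ visits both ends. Hence both $Az$ and $Sz$ are spelled by covering walks on $A^*\cdot A[t,|A|]z$. This contradicts $X\prec Az$. $\square$

*Proof of Claim 3.4.* (a) For a prefix, truncate the free path. For $Az$, extend it by one column. This is possible unless $z$ is the colour of the row in which the path ends.

(b), (c) No chain in $A\times Y$ joins the first row to the first column. The hypothesis of (b) excludes chains covering all rows of $Y'$, and that of (c) excludes chains covering all columns. Apply (†).

(d) By minimality the free path visits the last row, so $A$ yields to $Y$. If $|Y|=0$, there is nothing more to prove. Otherwise Lemma 3.3 gives $A\not\preceq Y$, and part (b) gives $Y^-\preceq A$. So $Y^-\prec A$, and $\operatorname{rk}(Y)\le\operatorname{rk}(A)$ by Claim 3.2(d).

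(e) The two walks map chains of $A'\times Y'$ to chains of $A\times Y$. They send the first row, last row and first column into the corresponding sides, so the first assertion follows from (†).

If both walks are traversals, they also preserve the last column. By duality, two words fail to match exactly when a chain joins the first row or last column to the last row or first column. The second assertion follows. $\square$
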